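\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{statement}[theorem]{Statement}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\iv}[1]{[\![#1]\!]}

\title{Higher Order Maximum Persistency via Lightest Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polyhedral relaxation of a discrete energy minimization problem can certify that a set of labels may be discarded without changing the optimal value. Shekhovtsov proved that, for certificates given by subset-to-one mappings preserving the relaxation, the largest such set can be found in polynomial time and is the unique optimum of a linear program. His theorem covers energies of any order and both weak and strong persistency.

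We give a short proof of the whole theorem. If a candidate set fails one of the linear tests that define a certificate, we take a minimizer of that test with the least mass off the test labeling. No certificate supported in the candidate set, integer or fractional, can move this point. Tractability, integrality and uniqueness all follow from this observation.
\end{abstract}

\tableofcontents

\section{Introduction}
Inference in graphical models, weighted constraint satisfaction and pseudo-Boolean optimization all ask to minimize a sum of terms, each depending on a few discrete variables. The problem is NP-hard, but part of a solution can often be determined efficiently. For quadratic functions of $0$-$1$ variables, the integer coordinates of an optimal solution to the standard relaxation extend to a discrete optimum~\cite{NT,HHS}. Guarantees of this kind are known as \emph{persistency}.

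With more labels or higher order terms, one can look for a substitution of labels that never increases the energy. The substituted labels can then be discarded. If improvement is required for all relaxed labelings, the condition can be tested by linear programming. The \emph{maximum persistency} problem asks for a substitution that passes this test and discards as many labels as possible.

\paragraph{Related Work}
Shekhovtsov solved this problem for \emph{subset-to-one} mappings, first for pairwise models~\cite{S14} and then for arbitrary order and general polyhedral relaxations~\cite{S16}. The latter result is the theorem we reprove. In~\cite{S16} the mapping is linearized as a matrix $P_\zeta$ in Sherali--Adams variables~$\zeta$~\cite{SA}, and a fractional $\zeta$ is rounded by repeated squaring. The rounding rests on a convex hull description of the Sherali--Adams polytope, on its closure under squaring, and on a coefficient computation showing $P_\zeta^2=P_{\zeta^2}$. Strong persistency is handled through strict complementarity.

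The closest argument to ours is that of Shekhovtsov, Swoboda and Savchynskyy~\cite[\S4]{SSS}, which develops the pruning method of Swoboda et al.~\cite{Sw}. They start with all labels and repeatedly drop those used by any minimizer of a verification problem. This gives a short proof of tractability for \emph{strictly} improving mappings, when all subset-to-one mappings preserve the relaxation. Their rule does not solve the weak problem (see \S\ref{sec:pruning}), and their argument does not treat the constraint of preserving the relaxation or the integrality of the linear program. We take from~\cite{SSS} the pruning loop and the use of the fact that a larger substitution absorbs a smaller one. Choosing an object of least total size, so that no deletion can change it, is a familiar device in extremal set theory; see, e.g.,~\cite{Fr}.

\paragraph{Contribution}
The new step is to prune with a single \emph{lightest} minimizer (Lemma~\ref{L:key}). It has three consequences:
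\begin{itemize}
\item weak improvement is enough to justify pruning, so tractability needs neither lifted variables nor dual multipliers;
\item a violated constraint of the relaxation is treated exactly like an increase of the energy, so general polytopes need no separate argument;
\item the lemma applies to fractional mappings as well, so integrality and uniqueness follow without rounding.
\end{itemize}
The definitions, the program~\eqref{L1} with its dual constraints, and the perturbation for the strict case are those of~\cite{S16}. We use none of the lemmas of~\cite{S16} or~\cite{SSS}.

\paragraph{Outline}
The theorem is stated and proved in full in \S\ref{sec:max}. In \S\ref{sec:local} we examine the requirement that the mapping preserve the relaxation, and \S\ref{sec:concl} compares the proofs. Appendix~\ref{sec:proofs} proves the two statements of \S\ref{sec:local}, on which the theorem does not depend.

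\subsection{Notation}
The symbol $\subset$ allows equality, $\iv{\cdot}$ is the truth value of a condition, and $e_j$ is the basis vector with index $j$. Inequalities between vectors or matrices are entry-wise. From linear programming we use the duality theorem and the fact that a feasible, bounded, rational linear program can be solved exactly in polynomial time~\cite{Sch}.

\subsection{Energy Minimization}
Let $(\V,\E)$ be a hypergraph whose hyperedges include $\varnothing$ and all singletons. A \emph{labeling} $x$ chooses for each node $s$ an element $x_s$ of a finite set $\X_s$. Its \emph{energy} is
\[
E_f(x)=\sum_{C\in\E}f_C(x_C),
\]
where the terms $f_C$ are given as tables.

Fix a \emph{test labeling} $y$ and let $N=\{(s,i)\mid s\in\V,\ i\in\X_s\setminus\{y_s\}\}$ be the set of labels that we may try to discard. We record an assignment $x_C$ by where it differs from $y$, that is, as the pair
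\[
(C,X),\qquad X=\{(s,x_s)\mid s\in C,\ x_s\neq y_s\}\subset N.
\]
Let $\I$ be the set of all these pairs and $n=|\I|$. Then $|\V|,|N|\le n$. If $(C,X)\in\I$ and $B\subset X$, then $(C,B)\in\I$. The index $(\varnothing,\varnothing)$ is written as $\varnothing$.

\subsection{General Polyhedral Relaxation}
The tables form a vector $f\in\R^\I$. Let $\delta(x)\in\{0,1\}^\I$ be the indicator of the assignments $x_C$, $C\in\E$, so that $E_f(x)=\ip{f}{\delta(x)}$. A \emph{relaxation} is any bounded polyhedron
\begin{equation}\label{Lambda}
\Lambda=\{\mu\in\R^\I\mid A\mu\ge0,\ \mu_\varnothing=1,\ \mu\ge0\}
\end{equation}
containing all the points $\delta(x)$. The rows of $A$ are denoted $a_1\T,\dots,a_m\T$. In claims about running time, $f$ and $A$ are rational and part of the input. Positive scaling then makes them integer.

\section{Maximum Persistency}\label{sec:max}

\subsection{Relaxed Improving Mapping}
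For $S\subset N$, the \emph{subset-to-one} mapping $p_S$ replaces $x_s$ by $y_s$ whenever $(s,x_s)\in S$. These mappings form the class $\mathcal P^{2,y}$ of~\cite{S16}. In our indexing, the linear extension of $p_S$ deletes the elements of $S$:
\begin{equation}\label{PS}
P_S\,e_{C,X}=e_{C,X\setminus S}.
\end{equation}

\begin{definition}
A linear map $Q\colon\R^\I\to\R^\I$ is \emph{improving} for $f$ if $\ip{f}{Q\mu}\le\ip{f}{\mu}$ for all $\mu\in\Lambda$. It is \emph{strictly improving} if, in addition, equality holds only when $Q\mu=\mu$. It is \emph{(strictly) valid} if it is (strictly) improving and $Q(\Lambda)\subset\Lambda$. We apply the same terms to a set $S\subset N$ when they hold for $P_S$.
\end{definition}

Since $P_S\delta(x)=\delta(p_S(x))$, a valid set is avoided by some optimal labeling (weak persistency). A strictly valid set is avoided by every optimal labeling (strong persistency).

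\subsection{Maximum Relaxed Improving Mapping}
Problem \textsc{max-wi} asks for a valid set of maximum size, and \textsc{max-si} for a strictly valid one. These are the problems solved by the linear program of~\cite{S16}, which we recall as~\eqref{L1} in \S\ref{sec:LP}. The condition $P_S(\Lambda)\subset\Lambda$ enters~\cite{S16} as a constraint of that program rather than in the initial wording of the problems. We show in \S\ref{sec:local} that it is automatic for local relaxations, and that both problems become NP-hard in general if it is omitted.

Define $w\in\R^\I$ by $w_{C,X}=|X|$.

\begin{theorem}[Shekhovtsov~\cite{S16}]\label{T:main}
For every energy $f$, relaxation $\Lambda$ and test labeling $y$:
\begin{enumerate}
\item[(a)] There is a valid set $S^*$ containing all valid sets, and it can be found in polynomial time.
\item[(b)] Program~\eqref{L1} has an optimal solution. In every optimal solution, $\zeta$ is the integer vector $\zeta_D=\iv{D\cap S^*=\varnothing}$.
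\item[(c)] For all sufficiently small $\varepsilon>0$, a set is strictly valid for $f$ iff it is valid for $f-\varepsilon w$. If $f$ and $A$ are integer and $\alpha\ge1$ bounds the absolute values of the entries of $A$, then any $0<\varepsilon\le(n^2\,n!\,\alpha^n)^{-1}$ will do.
\end{enumerate}
The bound in (c) has polynomial bit length. Hence each of \textsc{max-wi} and \textsc{max-si} has a unique solution, given by a single linear program of polynomial size.
\end{theorem}

\subsection{Properties}
For $\mu\ge0$ we call $\ip{w}{\mu}$ the \emph{weight} of $\mu$. We say that $\mu$ \emph{uses} a label $v\in N$ if $\mu_{C,X}>0$ for some index with $v\in X$. The proof needs only two properties of deletion.

\begin{definition}
A linear map $Q$ is a \emph{thinning} of a set $T\subset N$ if
\begin{enumerate}
\item[(T1)] $P_SQ=P_S$ for every $S\supset T$;
\item[(T2)] $\ip{w}{Q\mu}<\ip{w}{\mu}$ for every $\mu\ge0$ that uses a label of $T$.
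\end{enumerate}
\end{definition}
The map $P_T$ is a thinning of $T$, because $(X\setminus T)\setminus S=X\setminus S$ for $S\supset T$, and
\begin{equation}\label{loss}
\ip{w}{\mu-P_T\mu}=\sum_{(C,X)\in\I}\mu_{C,X}\,|X\cap T|.
\end{equation}
Note also that $P_T\mu=\mu$ if $\mu$ uses no label of $T$.

\subsection{Solution via Pruning}\label{sec:pruning}
Every $P_S$ preserves the constraints $\mu\ge0$ and $\mu_\varnothing=1$. So $S$ is valid iff the following $m+1$ linear functions, the \emph{tests} of $S$, are non-negative on $\Lambda$:
\begin{equation}\label{tests}
\ell_0(\mu)=\ip{f}{\mu}-\ip{f}{P_S\mu},\qquad
\ell_j(\mu)=\ip{a_j}{P_S\mu}\quad(j=1,\dots,m).
\end{equation}
A \emph{lightest minimizer} of a test is a point of least weight among its minimizers over $\Lambda$. It exists by compactness and is found by solving two linear programs.

\begin{lemma}[Lightest minimizer]\label{L:key}
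Let $\mu$ be a lightest minimizer of a test $\ell$ of $S$, with $\ell(\mu)<0$. Then $\mu$ uses a label of $S$, but it uses no label of any set $T\subset S$ that has a valid thinning.
\end{lemma}
\begin{proof}
If $\mu$ used no label of $S$, then $P_S\mu=\mu$, and all tests~\eqref{tests} would be non-negative at $\mu$.

Let $Q$ be a valid thinning of $T\subset S$. Validity gives $Q\mu\in\Lambda$ and $\ip{f}{Q\mu}\le\ip{f}{\mu}$, and (T1) gives $P_SQ\mu=P_S\mu$. By~\eqref{tests}, $\ell(Q\mu)\le\ell(\mu)$. Thus $Q\mu$ is also a minimizer, and so it is not lighter than $\mu$. By (T2), $\mu$ uses no label of $T$.
\end{proof}

\begin{algorithm}[ht]
$S:=N$\;
\While{some test $\ell$ of $S$ has a negative minimum over $\Lambda$}{
find a lightest minimizer $\mu$ of $\ell$\;
remove from $S$ the labels used by $\mu$\;
}
\Return{$S^*:=S$}\;
\caption{Pruning by Lightest Minimizers}\label{Alg}
\end{algorithm}

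\begin{proof}[Proof of Theorem~\ref{T:main}(a)]
Run Algorithm~\ref{Alg}. By Lemma~\ref{L:key}, each iteration shrinks $S$. The algorithm therefore stops after at most $|N|$ iterations, each solving at most $m+2$ linear programs of polynomial size. The output passes all its tests, so it is valid. By the same lemma, a set with a valid thinning stays inside $S$ throughout:
\begin{equation}\label{dominate}
T\text{ has a valid thinning}\quad\Longrightarrow\quad T\subset S^*.
\end{equation}
This applies to every valid set $T$, with the thinning $P_T$.
\end{proof}

\begin{remark}
The choice of the minimizer matters. Take two isolated binary nodes $s,t$ with $y=0$ and $E_f(x)=-x_t$, and let $\Lambda$ be the convex hull of the points $\delta(x)$. For $S=N$, the test $\ell_0$ is minimized by both labelings with $x_t=1$. Pruning with all minimizers would remove the label $(s,1)$, although $\{(s,1)\}$ is valid. The lightest minimizer has $x_s=0$.
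\end{remark}

\subsection{Solution via Linear Program Formulation}\label{sec:LP}
Put $z_v=\iv{v\notin S}$. For $B\subset X$, the coefficient of $e_{C,B}$ in~\eqref{PS} is $\prod_{v\in B}z_v\prod_{v\in X\setminus B}(1-z_v)$. Following~\cite{SA,S16}, expand this product and replace each monomial $\prod_{v\in D}z_v$ by a variable $\zeta_D$. There is one variable for each set $D$ that occurs in some index $(C,D)$, and we write $\zeta_v$ for $\zeta_{\{v\}}$. This gives the map
\begin{equation}\label{Pzeta}
P_\zeta\,e_{C,X}=\sum_{B\subset X}q_X(B)\,e_{C,B},\qquad
q_X(B)=\sum_{D\colon B\subset D\subset X}(-1)^{|D\setminus B|}\zeta_D .
\end{equation}
Let $\Z$ be the set of $\zeta$ with $\zeta_\varnothing=1$ and all $q_X(B)\ge0$.\footnote{In~\cite{S16} these inequalities are given both in this form, $P_\zeta\ge0$, and for $|X|=|C|$ only. The two forms agree when every node has at least two labels, since $q_X(B)=q_{X\cup\{v\}}(B)+q_{X\cup\{v\}}(B\cup\{v\})$ for a label $v$ at a node of $C$ not met by $X$. Variables involving a label $y_s$ are fixed to zero there and omitted here.}
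By construction, the vector $\zeta^S_D=\iv{D\cap S=\varnothing}$ lies in $\Z$, and $P_{\zeta^S}=P_S$. The linear program of~\cite{S16} is
\begin{equation}\label{L1}\tag{L1}
\begin{aligned}
\min\ \sum_{v\in N}\zeta_v\quad\text{subject to}\quad
&f-P_\zeta\T f\ge A\T\varphi,\qquad AP_\zeta\ge\Phi A,\\
&\zeta\in\Z,\quad\varphi\in\R_+^m,\quad\Phi\in\R_+^{m\times m}.
\end{aligned}
\end{equation}

Its multipliers express validity. Indeed, $\ip{g}{\cdot}\ge0$ on $\Lambda$ iff $g\ge A\T\varphi$ for some $\varphi\ge0$. Sufficiency is immediate, and for necessity LP duality gives $\varphi\ge0$ with $g\ge A\T\varphi+\psi e_\varnothing$, where $\psi=\min_\Lambda\ip{g}{\cdot}\ge0$. Apply this to $g=f-P_\zeta\T f$ and to each $g=P_\zeta\T a_j$. For $\zeta\in\Z$ the map $P_\zeta$ preserves $\mu\ge0$ and $\mu_\varnothing=1$, so
\begin{equation}\label{feas}
\zeta\in\Z\text{ extends to a feasible point of~\eqref{L1}}\quad\Longleftrightarrow\quad P_\zeta\text{ is valid}.
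\end{equation}

\begin{proof}[Proof of Theorem~\ref{T:main}(b)]
Let $\zeta$ be feasible. Inclusion--exclusion inverts~\eqref{Pzeta}:
\begin{equation}\label{moments}
\zeta_D=\sum_{B\colon D\subset B\subset X}q_X(B)\qquad(D\subset X).
\end{equation}
Taking $D=\varnothing$ shows that $q_X$ is the distribution of a random subset $B\subset X$. Then~\eqref{moments} reads $\zeta_D=\Pr(D\subset B)$. In particular, $0\le\zeta_v\le1$ for all $v\in N$.

The map $P_\zeta$ is a thinning of $T=\{v\mid\zeta_v<1\}$. Labels of $X\setminus T$ belong to $B$ with probability one, so $B\setminus S=X\setminus S$ for $S\supset T$. This gives (T1), and (T2) follows from
\[
\ip{w}{\mu-P_\zeta\mu}=\sum_{(C,X)\in\I}\mu_{C,X}\sum_{v\in X}(1-\zeta_v).
\]
By~\eqref{feas} and~\eqref{dominate}, $T\subset S^*$, and hence $\zeta_v\ge\zeta^{S^*}_v$ for every $v$. The vector $\zeta^{S^*}$ is feasible by~\eqref{feas}, so it is optimal, and every optimal $\zeta$ has $\zeta_v=\iv{v\notin S^*}$ for all $v$. For such $\zeta$ we have $B=X\setminus S^*$ with probability one, and~\eqref{moments} gives $\zeta=\zeta^{S^*}$.
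\end{proof}

\subsection{Perturbation for Strong Persistency}
The perturbation of~\cite{S16} adds $\varepsilon(|C|-|X|)$ to $f_{C,X}$. The constants $\varepsilon|C|$ cancel in $f-P_\zeta\T f$, because each $q_X$ sums to one. It therefore yields the same program as $f-\varepsilon w$.

\begin{proof}[Proof of Theorem~\ref{T:main}(c)]
The condition $P_S(\Lambda)\subset\Lambda$ does not involve the costs. A set $S$ is improving for $f-\varepsilon w$ iff
\begin{equation}\label{pert}
\ip{f}{\mu-P_S\mu}\ \ge\ \varepsilon\,\ip{w}{\mu-P_S\mu}\qquad\text{for all }\mu\in\Lambda.
\end{equation}
By~\eqref{loss}, the right side is positive whenever $P_S\mu\ne\mu$. So~\eqref{pert} implies strict improvement for~$f$.

Conversely, let $S$ be strictly improving for $f$. It suffices to check~\eqref{pert} at the vertices of $\Lambda$. At a vertex fixed by $P_S$ both sides vanish, and at any other vertex the left side is positive. There are finitely many vertices and sets $S$, so all small enough $\varepsilon$ work.

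For integer data, a vertex solves a non-singular $n\times n$ system of tight constraints from~\eqref{Lambda}. By Cramer's rule it equals $u/d$, where $d$ is a positive integer and $u$ has integer entries in $[0,n!\,\alpha^n]$. A positive left side of~\eqref{pert} is then at least $1/d$, while the right side is at most $\varepsilon\ip{w}{u}/d\le\varepsilon\,n^2\,n!\,\alpha^n/d\le1/d$.
\end{proof}

\section{Local LP Relaxations}\label{sec:local}
A relaxation is \emph{local} if the system $A\mu\ge0$ consists of marginalization equations
\begin{equation}\label{marg}
\sum_{x_{C\setminus C'}}\mu_C(x_C)=\mu_{C'}(x_{C'})\qquad\text{for all }x_{C'},
\end{equation}
for some chosen pairs of hyperedges $C'\subsetneq C$. Here we have returned to indexing by assignments. For local relaxations, as observed in~\cite{S16}, ``valid'' and ``improving'' mean the same thing.

\begin{statement}\label{S:local}
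If $\Lambda$ is local, then $P_\zeta(\Lambda)\subset\Lambda$ for all $\zeta\in\Z$. In particular, $P_S(\Lambda)\subset\Lambda$ for all $S\subset N$.
\end{statement}

In this case $\Phi$ and its constraint can be dropped from~\eqref{L1}, and Algorithm~\ref{Alg} needs only the test $\ell_0$. For general relaxations the distinction is essential.

\begin{statement}\label{S:hard}
For relaxations of the form~\eqref{Lambda}, it is NP-hard to find a largest improving set, or a largest strictly improving set, if $P_S(\Lambda)\subset\Lambda$ is not required. This holds already for pairwise energies with two labels.
\end{statement}

Thus, unless $\mathrm{P}=\mathrm{NP}$, the tractability claims for arbitrary polytopes in~\cite{S16} and~\cite[\S4.2]{SSS} have to be read with preservation of the polytope, as enforced by~\eqref{L1}.

\section{Conclusions}\label{sec:concl}
Lemma~\ref{L:key} produces one valid set that dominates every valid thinning. Applied to the maps $P_T$, this is tractability of maximum persistency. Applied to the maps $P_\zeta$, it is integrality and uniqueness for~\eqref{L1}.

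Two fractional maps are never composed, so there is no need to show that their composition is again of the form $P_\zeta$ with $\zeta\in\Z$. This removes the posiform, convex hull and product lemmas of~\cite{S16}, the computation of $P_\zeta^2$, and the passage to the limit. The strict case is checked at vertices, without strictly complementary solutions or the supports of optimal faces used in~\cite{S16,SSS}.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Local Relaxations}
\begin{proof}[Proof of Statement~\ref{S:local}]
Marginalization from $C$ to $C'$ sends $e_{C,X}$ to $e_{C',X'}$, where $X'$ consists of the labels of $X$ at nodes of $C'$. It commutes with deleting $S$, so each $P_S$ preserves the linear space defined by~\eqref{marg}.

Let $D$ and $D'$ range over the sets indexing $\zeta$, ordered by size. The matrix $\zeta^{N\setminus D'}_D=\iv{D\subset D'}$ is triangular with unit diagonal, so every $\zeta$ is a linear combination of vectors $\zeta^S$. By linearity of~\eqref{Pzeta}, $P_\zeta$ is a linear combination of maps $P_S$, and it preserves~\eqref{marg} too. For $\zeta\in\Z$ it also preserves $\mu\ge0$ and $\mu_\varnothing=1$.
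\end{proof}

\subsection{NP Hardness}
\begin{proof}[Proof of Statement~\ref{S:hard}]
We reduce from the maximum independent set problem, which is NP-hard~\cite{Karp}. Given a graph on $k$ nodes, take labels $\{0,1\}$ and $y=0$, and identify $N$ with the set of nodes. For every node $s$ and every edge $st$ put
\[
f_s(1)=2k,\qquad f_{st}(0,0)=2,\qquad f_{st}(1,1)=1,
\]
and let all other costs be zero. Define $\Lambda$ by $\mu_\varnothing=1$, by bounding every coordinate between $0$ and $\mu_\varnothing$, and by $\mu_{st}(1,0)\le\mu_s(1)$ for both orientations of every edge. This polyhedron has the form~\eqref{Lambda}, is bounded, and contains every $\delta(x)$.

Suppose $S$ contains both ends of an edge $st$. Take the point of $\Lambda$ with $\mu_\varnothing=\mu_{st}(1,1)=1$ and all other coordinates zero. Its cost is $1$ and the cost of $P_S\mu$ is $2$, so $S$ is not improving.

Suppose $S$ is independent. Every degree is at most $k-1$, so for $\mu\in\Lambda$, with $t$ ranging over the neighbors of $s$,
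\begin{align*}
\ip{f}{\mu-P_S\mu}
&=\sum_{s\in S}\Big(2k\,\mu_s(1)+\sum_{t}\big(\mu_{st}(1,1)-2\mu_{st}(1,0)\big)\Big)\\
&\ge\sum_{s\in S}\Big(2\mu_s(1)+\sum_{t}\mu_{st}(1,1)\Big)\ \ge\ 0.
\end{align*}
If the left side is zero, then $\mu_s(1)$, $\mu_{st}(1,1)$ and hence $\mu_{st}(1,0)$ vanish for all $s\in S$, so $P_S\mu=\mu$. Thus $S$ is strictly improving. The improving sets, the strictly improving sets and the independent sets therefore coincide.
\end{proof}

\end{document}
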